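# Maximum likelihood estimation for marked Hawkes processes with singular Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual limit theorem for the maximum likelihood estimator (MLE) of a multidimensional exponential Hawkes process requires an invertible Fisher information. This fails as soon as one interaction is absent. We remove the requirement and find the limit law of the global MLE for every stable linear network, marked or unmarked, with no bound on baselines, amplitudes or decay rates. The interactions that are present are estimated as efficiently as if the graph were known. The decay and mark parameters of the absent ones behave like random powers of the observation time $T$. As a result, a baseline converges at a random rate between $T^{-1/2}$ and $T^{-1/4}$, and it is efficient only with an explicit probability. A closed-form correction restores full asymptotic normality, and hence the usual tests on coefficients.

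## 1 Introduction

**State of the art.** Likelihood theory for the process of Hawkes (1971) starts with Ogata (1978). Clinet and Yoshida (2017) treat the multidimensional exponential model, and Clinet (2022) its marked extensions. Later work allows non-exponential kernels (Kwan et al., 2024) or a random baseline (Sadeler Perrin et al., 2025). These results concern identifiable parameters. Bonnet, Dion-Blanc and Sadeler Perrin (2024) base their tests on a statement of this kind, their Theorem 3.2: in the linear unmarked model, *if the Fisher information is non-singular*, the MLE is consistent and asymptotically normal, and the Hessian estimates the information.

As they point out, the hypothesis fails when an amplitude $a_{ij}$ vanishes. The theorem therefore covers only complete interaction graphs. Dachian and Kutoyants (2006) study a vanishing amplitude with a known kernel shape. Lotz (2024) obtains a Gaussian limit projected on a cone, for repeated observations and identifiable decay rates. The closest work is Goda (2023), which allows unidentified parameters in a bounded set and proves oracle properties for a penalized multi-step estimator. To our knowledge, the limit law of the unrestricted MLE has not been determined.

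Parameters that disappear under a null hypothesis go back to Davies (1977). When they are unbounded, likelihood ratios in mixture models diverge like the maximum of a stationary Gaussian process (Hartigan, 1985; Bickel and Chernoff, 1993; Liu, Pasarica and Shao, 2003; Liu and Shao, 2004). We borrow that point of view.

**Our contribution.** We extend Theorem 3.2 of Bonnet et al. (2024) to every interaction graph, and to marks whose impact is unknown. Theorem 3.1 gives the joint limit of all coordinates of the MLE. It shows which part of the classical conclusion survives without any penalty, and exactly how the rest fails. Theorem 4.1 then recovers all three classical conclusions through an explicit correction that needs no further optimization.

**Organization of the article.** Section 2 defines the models, Section 3 states the main theorem, and Section 4 applies it to testing. Section 5 discusses its limits. The proofs are in the appendices.

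## 2 Exponential Hawkes Processes

**Notation.** We observe a point process $N=(N^1,\dots,N^d)$ on $(0,T]$. Each event carries a mark $\kappa\in[0,1]$, drawn independently of the past from a positive Lipschitz density $f$, which need not be known.

**Linear models.** The candidate intensities are

$$\lambda^i_\theta(t)=m_i+\sum_{j=1}^d a_{ij}\int_{(0,t)\times[0,1]}e^{-b_{ij}(t-s)}e^{\gamma_{ij}\kappa}\,N^j(ds\times d\kappa).\tag{1}$$

The parameter set $\Theta_T$ allows all $m_i>0$, $a_{ij}\ge0$ and $b_{ij}>0$. We treat two models together, writing $D$ for the number of shape parameters per kernel.

- **(U) Unmarked model:** $\gamma_{ij}=0$, and $D=1$.
- **(M) Marked model:** $|\gamma_{ij}|\le T^\sigma$ for a fixed $\sigma\in(0,1)$, and $D=2$.

Let $Q_{ij}(\theta)=a_{ij}b_{ij}^{-1}\int e^{\gamma_{ij}\kappa}f(\kappa)\,d\kappa$, and let $\theta^*$ be the true parameter.

**Assumption 2.1.** *The spectral radius of $Q=Q(\theta^*)$ is less than one. The process either starts from an empty past, with intensity (1), or is the stationary version.*

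**Identifiable coordinates.** Let $Z_i=\{j:a^*_{ij}=0\}$ and $k_i=|Z_i|$. The interaction $(i,j)$ is *absent* if $j\in Z_i$ and *present* otherwise. Let $\vartheta_i$ collect $m_i$ and the parameters of the present interactions in row $i$, and put $\vartheta=(\vartheta_i)_i$. Let $\Gamma$ be block diagonal with blocks

$$\Gamma_i=\mathbb E\big[(\partial_{\vartheta_i}\lambda^i)^{\otimes2}/\lambda^i\big],$$

computed at $\theta^*$ for the stationary intensity.

**Proposition 2.2.** *The matrix $\Gamma$ is positive definite. Hence the Fisher information for $\theta$ is non-singular if and only if no interaction is absent.*

The proof is in Appendix A. Davis and Kresin (2026, Proposition S6.1) prove a related statement for truncated kernels.

## 3 Maximum Likelihood Estimator and its theoretical properties

### 3.1 Maximum Likelihood Estimator

Up to a term depending only on $f$, the log-likelihood is

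$$\ell_T(\theta)=\sum_{i=1}^d\Big(\int_0^T\log\lambda^i_\theta\,dN^i-\int_0^T\lambda^i_\theta\,dt\Big).$$

The MLE $\hat\theta$ is a measurable maximizer over $\Theta_T$. We write $\ell_T^\circ(\vartheta)$ for the log-likelihood with the absent interactions removed. To locate a fitted kernel, set

$$\hat y_{ij}=\frac{(\log\hat b_{ij},\ \operatorname{arsinh}\hat\gamma_{ij})}{\log T},\qquad e(y)=\tfrac12\max\big(1+y_1+|y_2|,\,-y_1\big).$$

In (U) we identify $(y_1,0)$ with $y_1$.

### 3.2 Consistency and limit law

A *Poisson process over* $E\subset\mathbb R^D$ means one with intensity $e^{-x}\,dy\,dx$ on $E\times\mathbb R$. We call $y$ the location of a point and $x$ its height. For each $i$ and $j\in Z_i$, take independent processes as follows.

- In (U), $\Pi_{ij}$ is over $(-\frac12,1)$, and one further process $\Pi_{i0}$ is over $(-1,-\frac12)$. Put $c_T=\log\frac{\log T}{4\pi}$.
- In (M), $\Pi_{i0}$ is empty and $\Pi_{ij}$ is over
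$$\mathcal R=\big\{y:\ |y_2|<\sigma,\ -\tfrac12(1+|y_2|)<y_1<1-|y_2|\big\}.$$
Put $c_T=\log\frac{(\log T)^2\sqrt{\log\log T}}{2(2\pi)^{3/2}}$.

The *candidates* of row $i$ are all points of $\Pi_{i0}$ and the highest point of each $\Pi_{ij}$. Let $\mathcal S_i$ be the set of the $k_i$ highest candidates. In (M), its locations are independent and uniform on $\mathcal R$. Let $e_i$ be the minimum of $e(y)$ over $\mathcal S_i$, with $e_i=\infty$ if $k_i=0$.

**Theorem 3.1.** *Under Assumption 2.1, the MLE exists with probability tending to one. Let $\xi\sim\mathcal N(0,\Gamma^{-1})$ be independent of the Poisson processes. The following convergences hold jointly in law as $T\to\infty$.*

1. *The coordinates of $\sqrt T(\hat\theta-\theta^*)$ belonging to present interactions converge to the corresponding coordinates of $\xi$.*
2. *The unordered family $(\hat y_{ij})_{j\in Z_i}$ converges to the locations of $\mathcal S_i$. For $j\in Z_i$,*
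$$Q_{ij}(\hat\theta)=T^{-e(\hat y_{ij})+o_{\mathbb P}(1)}.$$
3. *The baselines satisfy*
$$\sqrt T(\hat m_i-m_i^*)\to\begin{cases}\xi_{m_i}&\text{if }e_i>\frac12,\\-\infty&\text{if }e_i<\frac12,\end{cases}\qquad \frac{\log|\hat m_i-m_i^*|}{\log T}\to-\min(e_i,\tfrac12),$$
*where*
$$\mathbb P(e_i>\tfrac12)=\prod_{n=1}^{k_i}\frac{2n}{3n+1}\ \text{ in (U)},\qquad \mathbb P(e_i>\tfrac12)=\Big(\frac4{6-\sigma}\Big)^{k_i}\ \text{ in (M)}.\tag{2}$$
4. *The difference $\ell_T(\hat\theta)-\sup\ell_T^\circ-c_T\sum_ik_i$ converges to the sum of the heights in $\mathcal S_1,\dots,\mathcal S_d$.*

Almost surely $e_i>1/4$, and if $k_i\ge1$ its law charges every right neighbourhood of $1/4$. Thus $T^{1/4}(\hat m_i-m_i^*)\to0$ in probability for every graph. Once row $i$ has an absent interaction, no larger exponent works. For example, when (U) with $d=1$ is fitted to Poisson data, $\sqrt T(\hat m-m^*)$ escapes to $-\infty$ with limiting probability $1/2$.

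**Remark 3.2.** A superfluous kernel settles on the highest peak of a score field. That peak lies at an extreme scale, where the kernel is nearly orthogonal to the true ones, which explains item 1. Its mean must still be subtracted from the baseline, which explains item 3. For very slow kernels, the start-up trend in (1) dominates the fluctuations. This trend has the same shape for every source, and in (U) it produces the shared process $\Pi_{i0}$.

## 4 Test procedures

Let $\hat\pi_{ij}$ be the average over $[0,T]$ of the $j$-th term of the sum in (1), evaluated at $\hat\theta$. Delete the interactions with $\hat\pi_{ij}\le T^{-1/4}$, keep the others unchanged, and set

$$\tilde m_i=\hat m_i+\sum_{j:\,(i,j)\text{ deleted}}\hat\pi_{ij}.$$

Call the result $\tilde\vartheta$. Let $\tilde I$ be $-T^{-1}$ times the Hessian at $\tilde\vartheta$ of the log-likelihood of the pruned model.

**Theorem 4.1.** *Under Assumption 2.1, with probability tending to one the deleted interactions are exactly the absent ones. Moreover,*

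$$\sqrt T(\tilde\vartheta-\vartheta^*)\xrightarrow{\mathcal L}\mathcal N(0,\Gamma^{-1}),\qquad \tilde I^{-1}\xrightarrow{\mathbb P}\Gamma^{-1}.$$

If no interaction is absent, then $\tilde\vartheta=\hat\theta$ with probability tending to one. In (U), that special case is Theorem 3.2 of Bonnet et al. (2024). Their coefficient tests now take the following form, for a fixed vector $p\ne0$.

> **Test 1.** $\mathrm H_0:p^\top\vartheta^*=p_0$ against $\mathrm H_1:p^\top\vartheta^*\ne p_0$.
> 1. Compute $\hat\theta$, then $\tilde\vartheta$ and $\tilde I$.
> 2. Compute $\sqrt T\,|p^\top\tilde\vartheta-p_0|/(p^\top\tilde I^{-1}p)^{1/2}$.
> 3. Reject if this exceeds the standard Gaussian quantile of order $1-\alpha/2$.

By Theorem 4.1, the test is consistent and has asymptotic level $\alpha$, whatever the unknown graph. For present interactions, it covers the hypothesis $\gamma_{ij}=0$ and the equality of two decay rates.

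## 5 Discussion

In the unmarked model the description is complete, on the whole parameter space. In the marked model we assume bounded marks and $|\gamma_{ij}|\le T^\sigma$ with $\sigma<1$. We do not treat larger $\gamma_{ij}$, where a kernel can depend on only a handful of events, nor do we treat inhibition. All limits are for a fixed true parameter. The extreme-value limits should be expected to set in slowly, and we have not studied them numerically.

## References

- Bacry, E., Delattre, S., Hoffmann, M. and Muzy, J.-F. (2013). Some limit theorems for Hawkes processes and application to financial statistics. *Stochastic Process. Appl.* 123.
- Bickel, P. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*.
- Bonnet, A., Dion-Blanc, C. and Sadeler Perrin, M. (2024). Testing procedures based on maximum likelihood estimation for marked Hawkes processes. arXiv:2410.05008.
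- Clinet, S. (2022). Quasi-likelihood analysis for marked point processes and application to marked Hawkes processes. arXiv:2001.11624.
- Clinet, S. and Yoshida, N. (2017). Statistical inference for ergodic point processes and application to limit order book. *Stochastic Process. Appl.* 127.
- Dachian, S. and Kutoyants, Y. (2006). Hypotheses testing: Poisson versus self-exciting. *Scand. J. Statist.* 33.
- Davies, R. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64.
- Davis, L. and Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
- Goda, M. (2023). Sparse estimation for generalized exponential marked Hawkes process. *Stat. Inference Stoch. Process.* 26.
- Hartigan, J. (1985). A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of Neyman and Kiefer*, II.
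- Hawkes, A. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.
- Hawkes, A. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11.
- Kwan, T.-K. J., Chen, F. and Dunsmuir, W. (2024). Likelihood inference of the non-stationary Hawkes process with non-exponential kernel. arXiv:2408.09710.
- Last, G. and Penrose, M. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150.
- Liu, X., Pasarica, C. and Shao, Y. (2003). Testing homogeneity in gamma mixture models. *Scand. J. Statist.* 30.
- Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123.
- Lotz, A. (2024). A sparsity test for multivariate Hawkes processes. arXiv:2405.08640.
- Novikov, A. (1975). On discontinuous martingales. *Theory Probab. Appl.* 20.
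- Ogata, Y. (1978). The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Ann. Inst. Statist. Math.* 30.
- Piterbarg, V. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. AMS.
- Sadeler Perrin, M., Bonnet, A., Dion-Blanc, C. and Samson, A. (2025). Hawkes process with a diffusion-driven baseline: long-run behavior, inference, statistical tests. arXiv:2512.01447.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- Yurinskii, V. (1977). On the error of the Gaussian approximation for convolutions. *Theory Probab. Appl.* 22.

## Appendix A. Preliminary estimates and proof of Proposition 2.2

Until Step 6 of Appendix D, the process starts from an empty past. The likelihood separates by rows, so we usually fix $i$ and write $\lambda=\lambda^i_{\theta^*}$, $Z=Z_i$ and $k=k_i$. Time integrals run over $[0,T]$. The constants $c,C>0$ do not depend on $T$ or on the candidate parameter, and "w.h.p." means with probability tending to one. Set

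$$r=\lceil(\log\log T)^2\rceil,\qquad L=e^r,\qquad K=(\log T)^\delta,$$

where $\delta>0$ is small in terms of $d$. The symbol $\varepsilon_T$ denotes any bound of the form $CL^{-c}$. It absorbs powers of $\log T$ and dominates negative powers of $T$.

For processes $h,h'$, define

$$S(h)=\int\frac h\lambda\,(dN^i-\lambda\,dt),\qquad [h,h']=\int\frac{hh'}{\lambda^2}\,dN^i,\qquad\langle h,h'\rangle=\mathbb E\int\frac{hh'}\lambda\,dt.$$

**Martingale representation.** A bar denotes integration of the mark against $f$, and $*$ is convolution in time. Put $H_{jl}(t,\kappa)=a^*_{jl}e^{-b^*_{jl}t+\gamma^*_{jl}\kappa}$ and $\Psi=\sum_{n\ge0}\bar H^{*n}*H$. Stability gives $0\le\Psi\le Ce^{-ct}$. Let $M^l$ be the compensated measure of $N^l$. Solving the renewal equation, as in Bacry et al. (2013), gives

$$\lambda^j(t)=\mu_j(t)+\sum_l\int_{s<t}\Psi_{jl}(t-s,\kappa)\,dM^l.\tag{3}$$

Here $\mu_j(t)$ increases from $m_j^*$ to $\mu_j$ with remainder $O(e^{-ct})$, where $\mu=Rm^*$ and $R=(I-Q)^{-1}$. For a bounded kernel $g$, it follows that

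$$\int_{s<t}g(t-s,\kappa)\,dN^j=(\bar g*\mu_j(\cdot))(t)+\sum_l\int_{s<t}\psi_l(t-s,\kappa)\,dM^l,\quad\psi_l=\mathbf 1_{l=j}\,g+\bar g*\Psi_{jl}.\tag{4}$$

For $p\ge2$ and predictable $F$, the inequality of Novikov (1975) reads

$$\mathbb E\Big|\int F\,dM^l\Big|^p\le C\,\mathbb E\Big(\iint F^2\lambda^lf\Big)^{p/2}+C\,\mathbb E\iint|F|^p\lambda^lf.\tag{5}$$

Applying it to (3) with $p=2,4,8,\dots$ shows that all moments of $\lambda^j(t)$ are bounded in $t$. By (3), the mean measure of pairs of distinct marked points has a bounded density.

**Clusters.** The process is the superposition of a Poisson process of clusters $x$ (Hawkes and Oakes, 1974), whose sizes $|x|$ have all moments. Adding the clusters rooted before time $0$ gives the stationary process, and raises the mean intensity by $O(e^{-ct})$. Hence $\mathbb E[1/\lambda(t)]$ and $\mathbb E[\lambda^j(t)/\lambda(t)]$ converge exponentially fast to positive limits $\omega$ and $\omega_j$. Likewise,

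$$\Gamma_{i,T}:=T^{-1}\langle\partial_{\vartheta_i}\lambda,\partial_{\vartheta_i}\lambda^\top\rangle\to\Gamma_i.$$

Write $dx$ for the intensity measure of the clusters, and $\Delta_xF$ for the change in $F$ when $x$ is added. We use the Poincaré inequality $\operatorname{Var}F\le\int\mathbb E(\Delta_xF)^2dx$ (see Last and Penrose, 2011). If $Y,Y'$ are affine in $N$, then $\Delta_xY$ and $\Delta_xY'$ are deterministic, and Mecke's formula gives

$$\begin{aligned}\mathbb E[YY'F]={}&\mathbb E[YY']\,\mathbb EF+\int\big(\Delta_xY\Delta_xY'+\mathbb EY\,\Delta_xY'+\mathbb EY'\,\Delta_xY\big)\mathbb E\Delta_xF\,dx\\&+\iint\Delta_xY\,\Delta_{x'}Y'\;\mathbb E\Delta_x\Delta_{x'}F\,dx\,dx'.\end{aligned}\tag{6}$$

**Regressors.** For $\beta\ge1/T$ and $1\le\nu\le CT^\sigma$, with $\nu=1$ in (U), put

$$\chi_\nu(\kappa)=e^{-\nu\min(\kappa,1-\kappa)/2},\qquad\tau=\frac T{\beta\nu},\qquad v^2=\tau+\frac1{\nu^2\beta^3},\qquad\beta_0=\beta\wedge1.$$

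Note that

$$\beta\nu v=(T\beta\nu+1/\beta)^{1/2}\ge\max(T^{1/4},\beta_0^{-1/2}).\tag{7}$$

A *regressor of scales* $(\beta,\nu)$ is a process

$$Y(t)=\frac1v\Big(\int_{s<t}g(t-s,\kappa)\,dN^j-\mu_j\int_0^T\bar g\Big),\qquad|g(t,\kappa)|\le Ce^{-\beta t/2}\chi_\nu(\kappa).$$

Let $W(t)=\int_{s<t}e^{-\beta(t-s)/2}\chi_\nu(\kappa)\,dN^j$. The constant $T^{-1/2}$ also counts as a regressor of scales $(1,1)$, except that its mean does not decay.

We parametrize kernels by $u=(\log(b+1/T),\operatorname{arsinh}\gamma)$, and set

$$\beta=e^{u_1},\qquad\nu=\cosh u_2,\qquad\varphi_\gamma(\kappa)=\frac{2e^{\gamma\kappa}}{1+e^\gamma}.$$

Let $X_j(u)$ be the integral of the kernel $e^{-bt}\varphi_\gamma(\kappa)$ against $N^j$, and $Y_j(u)$ the associated regressor. Direct differentiation shows that every $u$-derivative of $Y_j(u)$ is a regressor of the same scales.

Let $\chi_\nu(x)$ be the sum of $\chi_\nu$ over the marks of a cluster. The mark of an individual affects only its own progeny, whose size has moments bounded uniformly in that mark. Therefore, for a cluster with a given root time,

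$$\mathbb E[\chi_\nu(x)|x|^p]\le C/\nu.\tag{8}$$

Let $\eta_x(t)$ be the sum of $e^{-c(t-s)}$ over the points $s<t$ of $x$. Then

$$|\Delta_x\lambda|+|\Delta_x(1/\lambda)|\le C\eta_x,\qquad|\Delta_x\Delta_{x'}(1/\lambda)|\le C\eta_x\eta_{x'}.$$

Integrating one of the two factors over the root time and using (8), we get

$$\int|\Delta_xY(t)|^n\eta_x(t)\,dx\le\frac C{\nu v^n(1+\beta)}\le\frac{C(\beta/T)^{n/2}}{1+\beta},\qquad n=1,2.\tag{9}$$

**Lemma A.1.** *Let $\tau\ge1$ and $p\ge2$.*

1. *$|\mathbb EY(t)|\le Ce^{-c\beta_0t}/(\beta\nu v)$ and $\|Y(t)-\mathbb EY(t)\|_p\le Cv^{-1}\{(\beta\nu)^{-1/2}+(\beta\nu)^{-1/p}\}$.*
2. *If $\beta\nu\ge1$, then $\|\int W^n\|_p\le C\tau$ for each integer $n\ge1$.*
3. *$\|S(Y)\|_p+\mathbb E\int Y^2\lambda\le C$ and $\mathbb E\int Y^4\le C(\tau^{-1}+T^{-1/2})$.*

*Proof.* We have

$$v\,\mathbb EY(t)=-\mu_j\int_t^T\bar g-\big(\bar g*(\mu_j-\mu_j(\cdot))\big)(t),\qquad\iint|\psi_l|^pf\le\frac C{\beta\nu}.$$

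So item 1 follows from (4) and (5).

If $\beta\nu\ge1$, then $W(t)$ has bounded moments. The evolution equation of $W^n$ gives

$$\tfrac12n\beta\int W^n\le C\int\chi_\nu(1+W^{n-1})\,dN^j.$$

By compensation and (5), the right side has $L^p$ norm $O(T/\nu)$. This proves item 2.

Item 1 and (7) give $\mathbb E\int|Y|^p\le C(\tau^{-1}+T^{-1/2})^{p/2-1}$. We also have $\|\int Y^2\|_p\le C$. For $\beta\nu\le1$ this follows from Minkowski's inequality. Otherwise it follows from item 2 and $v|Y|\le C(W+1/(\beta\nu))$. Now (5) bounds $S(Y)$. Finally, (6) with $F=\lambda(t)$ and (9) give $\mathbb E[Y^2\lambda]\le C(\mathbb EY^2+1/T)$. ∎

**Lemma A.2.** *If $\tau,\tau'\ge cL$, then $\int YY'/\lambda$ and $[Y,Y']$ are within $\varepsilon_T$ of $\langle Y,Y'\rangle$ in $L^2$. Also $\operatorname{Var}(T^{-1/2}\int Y)\le\varepsilon_T$.*

*Proof.* Adding a cluster changes $\int YY'/\lambda$ by at most

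$$C\int\big(|Y'\Delta_xY|+|Y\Delta_xY'|+|\Delta_xY\Delta_xY'|+|YY'|\eta_x\big)\,dt.$$

We square each term, integrate in $x$ and take expectations, using (8).

By Young's convolution inequality in the root time, the first term contributes at most $C/(\nu\beta^2v^2)\le C\sqrt{\nu/T}$. The second is symmetric. Since $\int(\Delta_xY)^2dt\le C\chi_\nu(x)^2\nu/T$, the third contributes $O(\sqrt{\nu\nu'}/T)$. By Young's inequality again, the fourth contributes at most $C\,\mathbb E\int Y^2Y'^2\le C/L$.

Poincaré's inequality gives the claim for $\int YY'/\lambda$. The bound on the first term also handles $T^{-1/2}\int Y$. Finally, the martingale $[Y,Y']-\int YY'/\lambda$ has variance at most $C\,\mathbb E\int Y^2Y'^2$. ∎

Call $u$ *dense* if $\tau\ge L$ and *sparse* otherwise. The *bulk* $\mathcal U$ is the following set of dense values.

- In (U) it has three pieces: $\mathcal U_1=[-\log T+r,-\frac12\log T-r]$, $\mathcal U_2=[-\frac12\log T+r,-r]$ and $\mathcal U_3=[r,\log T-r]$.
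- In (M) it is $\{|u_1|\ge r,\ |u_2|\ge r,\ |\gamma|\le T^\sigma,\ T\nu\beta^2\ge L,\ \tau\ge L\}$. The signs of $u_1$ and $u_2$ divide it into four pieces.

On $\mathcal U$ we have $T\beta_0\ge L$, so Lemma A.1 and (7) give

$$T^{-1/2}\int|\mathbb EY_j(u)|\le\varepsilon_T.\tag{10}$$

**Lemma A.3.** *Let $j,j'\in Z$ and $u,u'\in\mathcal U$.*

1. *If the scales of a regressor $Y'$ stay in a compact subset of $(0,\infty)^2$, then $|\langle Y_j(u),Y'\rangle|\le\varepsilon_T$.*
2. *Up to an error $\varepsilon_T$, the product $\langle Y_j(u),Y_{j'}(u')\rangle$ is zero when $u,u'$ lie in different pieces, and otherwise equals*
$$\Omega_{jj'}\prod_{n\le D}\operatorname{sech}\frac{u_n-u'_n}2.$$

*The matrix $\Omega$ depends on the piece. It is a positive multiple of $\mu\mu^\top$ on $\mathcal U_1$, and of $\Sigma=R\operatorname{diag}(\mu)R^\top$ on $\mathcal U_2$. On all other pieces it is diagonal and positive definite.*

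*Proof.* Write $Y=Y_j(u)$ and apply (6) with $F=1/\lambda(t)$. In item 1 we have $|\mathbb EY'|\le CT^{-1/2}$ and $|\Delta_xY'|\le CT^{-1/2}\eta_x$. Since $\operatorname{Cov}(Y,Y')=\int\Delta_xY\Delta_xY'\,dx$, each term of (6) is at most

$$CT^{-1/2}\Big(|\mathbb EY|+\int|\Delta_xY|\eta_x\,dx\Big).$$

So (9) and (10) prove item 1.

For item 2, let $Y'=Y_{j'}(u')$ and

$$J=\frac T{vv'(b+b')}\int\varphi_\gamma\varphi_{\gamma'}f.$$

In (M), if $\gamma,\gamma'<0$, the last integral is $4f(0)(1+O(1/L))/(|\gamma|+|\gamma'|)$. If both are positive, $f(1)$ replaces $f(0)$. If the signs differ, it is at most $\varepsilon_T/\sqrt{\nu\nu'}$. Hence, outside $\mathcal U_1$ and up to $\varepsilon_T$, $J$ is a positive constant times the product of hyperbolic secants, or is zero for opposite signs.

*Case 1: $\beta,\beta'\ge L$.* The centring constants and the pairs of distinct points contribute $O((\beta\nu\beta'\nu')^{-1/2})$. The remaining terms require $j=j'$ and involve a single point $s$ of $N^j$. This point does not move $\lambda$, because $j\in Z$. Writing $N((s,t))$ for the total count, we therefore have

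$$|1/\lambda(t)-1/\lambda(s)|\le C\{t-s+N((s,t))\}.$$

Since the pair density is bounded, replacing $\lambda(t)$ by $\lambda(s)$ costs $O(1/L)$. Compensation at $s$ then gives $\mathbf 1_{j=j'}\omega_jJ+O(\varepsilon_T)$.

*Case 2: $\beta\le\min(\beta',1/L)$.* By (6) and (9),

$$\langle Y,Y'\rangle=\omega\,\mathbb E\int YY'+O(\varepsilon_T),$$

and by (4),

$$\mathbb E\int YY'=\int\mathbb EY\,\mathbb EY'+\frac1{vv'}\sum_l\iint\psi_l\psi'_l\,\big(\mu_lT+O(1+t)\big)f\,d\kappa\,dt.\tag{11}$$

We have $|\psi_l|\le C(\chi_\nu+1/\nu)$ and $\int|\psi'_l|\,dt\le C(\chi_{\nu'}+1/\nu')/\beta'$. Together with Lemma A.1, this bounds (11) by $C\sqrt{\beta/\beta_0'}$. That settles the case $\beta'\ge L$, and the pairs in $\mathcal U_1\times\mathcal U_2$.

If $\beta'\le1/L$, the term $O(1+t)$ in (11) costs $O(1/L)$. In (M), the means are negligible because $T\nu\beta^2\ge L$. Moreover, $\bar g*\Psi$ has $L^2$ norm $O(\nu^{-1/2})$ relative to $g$. So (11) equals $\mathbf 1_{j=j'}\mu_jJ+O(\varepsilon_T)$.

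In (U), we have

$$\psi_l=R_{jl}e^{-bt}+O(be^{-bt}+e^{-ct}),\qquad v\,\mathbb EY=-\mu_j\frac{e^{-bt}-e^{-bT}}b+O(e^{-bt}).$$

So (11) equals

$$\frac{T\Sigma_{jj'}+\mu_j\mu_{j'}/(bb')}{vv'(b+b')}+O(\varepsilon_T).$$

The second term of the numerator dominates on $\mathcal U_1$ and the first on $\mathcal U_2$, which gives the stated forms. ∎

Let $\mathcal H$ be the cone of processes

$$h=\alpha_0T^{-1/2}+\sum_{j=1}^d\alpha_j\tilde Y_j+\sum_{j\notin Z}\alpha'_jY_j(u_j^*),\qquad\alpha_1,\dots,\alpha_d\ge0.$$

Here $\tilde Y_j=Y_j(u_j)$ for a dense $u_j$, with one exception. If $j\notin Z$ and $|u_j-u_j^*|\le1$, we take

$$\tilde Y_j=\frac{Y_j(u_j)-Y_j(u_j^*)}{|u_j-u_j^*|},$$

read as any unit directional derivative when $u_j=u_j^*$. Write $|\alpha|$ for the Euclidean norm of all the coefficients.

**Lemma A.4.** *For large $T$, $\langle h,h\rangle\ge c|\alpha|^2$ on $\mathcal H$.*

*Proof.* By Cauchy–Schwarz and $\mathbb E\int h^2\lambda\le C|\alpha|^2$, it suffices to prove $\mathbb E\int h^2\ge c|\alpha|^2$.

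Let $g=(g_j)$ be the row vector of kernels of $h$, and let $\psi=g+\bar g*\Psi$. Then $g=\psi-\bar\psi*H$. By (4) and Young's inequality,

$$\int\operatorname{Var}h(t)\,dt\ge cT\sum_j\int_0^{T/2}\!\!\int g_j^2f.$$

In this norm, the kernel of $Y_j(u)$ has squared length of order $\tau/v^2$. This is bounded below unless $T\nu\beta^2<1$, in which case we call $j$ *low*.

For $j\notin Z$, the kernels of $\tilde Y_j$ and $Y_j(u_j^*)$ make an angle bounded away from $0$ and $\pi$. For bounded $u_j$ this follows by compactness, since distinct $u$ give non-proportional kernels and $1,t,\kappa$ are linearly independent. The same argument bounds the length of the difference quotient below. For large $|u_j|$, the cosine is $O(e^{-|u_j|/2})$.

Thus $C\,\mathbb E\int h^2$ bounds every $\alpha_j'^2$, and every $\alpha_j^2$ with $j\ge1$ not low. By the triangle inequality it also bounds $\mathbb E\int h_1^2$, where

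$$h_1=\alpha_0T^{-1/2}+\sum_{j\text{ low}}\alpha_jY_j(u_j).$$

Since $\mu_j(\cdot)$ increases, $\frac d{dt}\mathbb EY_j(u)\ge ce^{-bt}/(\nu v)$. Fix a low $j$, with scales $(\beta,\nu)$. As the coefficients are nonnegative, for $t\le1/(2\beta)$ we get

$$\mathbb Eh_1\big(t+\tfrac1{2\beta}\big)-\mathbb Eh_1(t)\ge\frac{c\,\alpha_j}{\beta\nu v}.$$

Squaring and integrating gives $\mathbb E\int h_1^2\ge c\alpha_j^2/(\nu^2\beta^3v^2)\ge c\alpha_j^2/2$. A last use of the triangle inequality bounds $\alpha_0$. ∎

*Proof of Proposition 2.2.* In Lemma A.4, take $\alpha_j=0$ for $j\in Z$ and $u_j=u_j^*$ for $j\notin Z$. The regressors involved are related to $T^{-1/2}\partial_{\vartheta_i}\lambda$ by a matrix with an invertible limit, so $\Gamma_i\ge cI$. Conversely, $a_{ij}^*=0$ implies $\partial_{b_{ij}}\lambda^i=0$. ∎

**Uniform bounds.** The dense set is covered by $O((\log T)^D)$ unit cells. On a unit cell in dimension at most four, Sobolev's inequality gives $\sup|F|^p\le C\sum_{|n|\le4}\int|\partial^nF|^p$. We apply this to Lemmas A.1 and A.2, using also $\mathbb E\int|Y/\lambda|^4dN^i\le C\,\mathbb E\int Y^4$.

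W.h.p., the following then hold simultaneously for the constant regressor, all dense $Y_j(u)$, and their derivatives of order at most two:

$$|S(Y)|\le K,\qquad|[Y,Y']-\langle Y,Y'\rangle|\le\varepsilon_T,\qquad\max_{t\in N^i}|Y(t)/\lambda(t)|\le\varepsilon_T.\tag{12}$$

For bounded $u$, the last bound improves to $T^{-1/9}$. The difference quotients in $\mathcal H$ are averages of derivatives, so they inherit these bounds. In the same way, (10) and Lemma A.2 give, w.h.p.,

$$\sup_{u\in\mathcal U}\Big|T^{-1/2}\int Y_j(u)\Big|\le\varepsilon_T.\tag{13}$$

## Appendix B. Sparse kernels

Put $\mathcal L(h)=\int\log(1+h/\lambda)\,dN^i-\int h\,dt$. If $\lambda+h$ is a positive predictable intensity, the exponential supermartingales associated with $\lambda+h$ and $\sqrt{\lambda(\lambda+h)}$ give

$$\mathbb Ee^{\mathcal L(h)}\le1,\qquad\mathbb E\exp\Big(\tfrac12\mathcal L(h)+\tfrac12\int(\sqrt{\lambda+h}-\sqrt\lambda)^2\Big)\le1.\tag{14}$$

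**Lemma B.1.** *Let $G_j(a,u)=\mathcal L(aX_j(u))+aL^{-1}\int X_j(u)$. W.h.p., for all $a\ge0$ and all sparse $u$,*

$$G_j(a,u)\le(D-1+11\delta)\log\log T.$$

*Proof.* By the symmetry $\kappa\mapsto1-\kappa$, we may assume $\gamma\le0$. After rescaling $a$, we may take the kernel of $X=X_j(u)$ to be $e^{-bt-|\gamma|\kappa}$, which decreases in $b$ and in $|\gamma|$. Sparsity implies $b\ge T^{c_0}$ for some $c_0>0$.

By the moment bounds, w.h.p. all intensities stay below $T^{c_0/2}$ on $[0,T]$. Comparison with a Poisson process then shows that w.h.p. every interval of length $T^{-c_0}$ contains at most $C$ points. Hence $X\le C$, and $\lambda(t)\le C\lambda(s)$ for $0\le t-s\le1/b$.

The sums over $N^j$

$$\sum_{s\le T}e^{-|\gamma|\kappa_s/2}\qquad\text{and}\qquad\sum_{s\le T-1}e^{-2|\gamma|\kappa_s}/\lambda(s)$$

have compensators of order $T/\nu$ w.h.p., and martingale parts of variance $O(T/\nu)$. By Chebyshev's inequality at dyadic $\nu$ and monotonicity, w.h.p. both are of order $T/\nu$ uniformly. Consequently,

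$$c\tau\le\int X^2/\lambda\le C\int X,\qquad\int(X+|\nabla_uX|)\le C\tau.\tag{15}$$

*The range $\tau\le(\log T)^{-3}$.* Let $P(u)$ be the sum of $e^{-b(t-s)/2-|\gamma|\kappa_s/2}$ over pairs $s<t\le T$ with $s\in N^j$ and $t\in N^i$. Since $\log(1+x)\le\sqrt x$,

$$G_j\le C\sqrt a\,P-ca\tau\le CP^2/\tau.$$

On a unit cell, monotonicity and the bounded pair density give $\mathbb E\sup P/\sqrt\tau\le C\sqrt\tau$. The sum over all cells in this range is $O((\log T)^{-1/2})$. So the supremum of $G_j$ here is $o_{\mathbb P}(1)$.

*The range $(\log T)^{-3}\le\tau\le L$.* Define $a_0(u)$ by $\min(a_0,a_0^2)\tau=K$. Take a grid of mesh $K^{-3}$ in $(a/a_0,u)$, with $a\le2a_0$. It has at most $K^{10}(\log T)^{D-1}$ points. We claim that w.h.p., for each $a\le a_0$, the value $G_j(a,u)$ exceeds the value of $\mathcal L$ at a neighbouring grid point by at most $o(1)$.

First, $aL^{-1}\int X=o(1)$. If $\tau\le K$, round $a$ up and round $b$ and $|\gamma|$ down. The logarithmic term increases, and by (15) the integral term changes by $O(K^{-2})$.

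If $\tau\ge K$, then Lemma A.1(2), (5) and Sobolev's inequality give, w.h.p. and uniformly,

$$|S(X)|+|S(\nabla_uX)|\le K\sqrt\tau,\qquad[W,W]\le K\tau.$$

For the second bound we use the monotonicity of $W$ on each cell. Now

$$\mathcal L(aX)=aS(X)-\int\{aX/\lambda-\log(1+aX/\lambda)\}\,dN^i,\qquad|\nabla_uX|\le CW.$$

So the gradient in $(a/a_0,u)$ is $O(K^2)$, which proves the claim.

By (14) and a union bound, w.h.p. $\mathcal L\le(D-1+11\delta)\log\log T-1$ on the grid. This handles $a\le a_0$.

By (15), $\int(\sqrt{\lambda+aX}-\sqrt\lambda)^2\ge c\min(a,a^2)\tau$. The second inequality in (14), applied on the grid, therefore gives w.h.p.

$$G_j(a_0,u)\le C\log\log T-cK<0$$

for every $u$ in this range. Since $G_j(\cdot,u)$ is concave and vanishes at $0$, it is negative beyond $a_0$. ∎

## Appendix C. Peaks of the score

For $j\in Z_i$ and $u\in\mathcal U$, let $\zeta_{ij}(u)=S(Y_j(u))/\sqrt{\Omega_{jj}}$, computed in row $i$. Let $V_T$ collect the scores $S(T^{-1/2}\partial_{\vartheta_i}\lambda^i)$ of all rows.

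Place cubes of side $r^2$ on a lattice of spacing $r^2+r$, and call *blocks* those contained in $\mathcal U$. The rest of $\mathcal U$ is covered by $o((\log T)^D)$ unit cells. The location of a block $B$ is its centre divided by $\log T$. Its height for $(i,j)$ is $\frac12\max_B(\zeta_{ij})_+^2-c_T$.

In (U), the blocks in $\mathcal U_1$ are called *shared*. With their heights for one fixed $j\in Z_i$, they form a point process $\Pi^T_{i0}$. In both models, the blocks that are not shared form the processes $\Pi^T_{ij}$.

**Proposition C.1.**

1. *$(V_T,\Pi^T)$ converges in law to $(\Gamma\xi,\Pi)$, with the vague topology on $\mathbb R^D\times(-\infty,\infty]$ for the point processes.*
2. *The heights of a shared block for different $j\in Z_i$ differ by $o_{\mathbb P}(1)$, uniformly.*
3. *Fix $x$, and call $(j,u)$ high if $\zeta_{ij}(u)\ge\sqrt{2(c_T+x)}$. W.h.p. every high pair lies in a block. Also, w.h.p., if $(j,u)$ and $(j',u')$ with $j\ne j'$ are high in the same block, then that block is shared and $|u-u'|\le2$.*

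*Proof.* **Gaussian coupling.** We adapt the method of Yurinskii (1977). Let $\mathbf S_t$ be the vector martingale whose terminal value consists of $V_T$ and the $\zeta_{ij}(u)$, for $u$ in a net of $\mathcal U$ of mesh $\eta=1/\log T$. Its dimension is $O((\log T)^4)$.

Let $\mathbf G$ be a centred Gaussian vector whose covariance $\Sigma_0$ is given by the $\Gamma_{i,T}$ and the main terms of Lemma A.3, with independent rows. We may also take distinct blocks to be independent and use only net points in blocks. This changes the covariances by at most $\varepsilon_T$.

Martingales of different rows are orthogonal. By Lemmas A.2 and A.3, there is thus a deterministic $\epsilon\le\varepsilon_T$ such that the predictable covariation satisfies

$$\mathbb P(\|\langle\mathbf S\rangle_T-\Sigma_0\|>\epsilon)\le\epsilon.$$

Put $\Xi_t=\Sigma_0+2\epsilon I-\langle\mathbf S\rangle_t$, and stop if its least eigenvalue reaches $\epsilon/2$. Outside an event of probability at most $\epsilon$, no stopping occurs and $\Xi_T\le3\epsilon I$.

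Let $E$ be a closed set and $E^\eta$ its $\eta$-neighbourhood in the supremum norm. Convolving $\mathbf 1_{E^\eta}$ with a product mollifier gives a function $F_0$ with $\mathbf 1_E\le F_0\le\mathbf 1_{E^{2\eta}}$. Its partial derivatives up to order three are $O(\eta^{-3})$. Let $F(z,\Xi)$ be the mean of $F_0$ under $\mathcal N(z,\Xi)$.

In Itô's formula for $F(\mathbf S_t,\Xi_t)$, the heat equation cancels the second-order part of the compensated jumps. The expected remainder is at most $(\log T)^C\max\mathbb E\int|Y|^3\le\varepsilon_T$. Removing the small covariances $2\epsilon I$ and $\Xi_T$ costs another $\varepsilon_T$. Hence, uniformly in $E$,

$$\mathbb P(\mathbf S_T\in E)\le\mathbb P(\mathbf G\in E^{2\eta})+\varepsilon_T.$$

By the theorem of Strassen (1965), this inequality for all closed $E$ yields a coupling with $\mathbb P(|\mathbf S_T-\mathbf G|_\infty>2\eta)\le\varepsilon_T$.

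By (12) and its Gaussian analogue, the fields have gradients $O(K)$ w.h.p. So the coupling extends from the net to the fields, with uniform error at most $(\log T)^{-1/2}$ w.h.p. It is therefore enough to treat the Gaussian fields. Item 2 follows because $\Omega$ has rank one on $\mathcal U_1$.

**Gaussian extremes.** Let $G$ be a smooth centred stationary Gaussian field on $\mathbb R^D$, with covariance $1-|u|^2/8+o(|u|^2)$ near the origin and less than one elsewhere. For a fixed box $B$, as $z\to\infty$,

$$\mathbb P(\max_BG>z)\sim|B|\,p(z),\qquad p(z)=2^{-D}(2\pi)^{-(D+1)/2}z^{D-1}e^{-z^2/2}\tag{16}$$

(Piterbarg, 1996, Theorem 7.1). For $z=\sqrt{2(c_T+x)}$, our choice of $c_T$ gives $p(z)\sim e^{-x}(\log T)^{-D}$. A union bound excludes high pairs outside the blocks.

Now take two unit cells and a field on each, with all cross-correlations at most $1-c$. The Borell–TIS inequality, applied to the sum of the two fields, shows that both exceed $z$ with probability at most $Ce^{-(1+c')z^2/2}$. This covers two cases:

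- two non-touching cells of one field;
- any cells of two distinct fields, where the fields of one row count as a single field on $\mathcal U_1$.

On $\mathcal U_2$, the second case uses that $\Sigma$ is positive definite. There are at most $r^C(\log T)^D$ pairs of cells lying in a common block, so item 3 follows.

Applying (16) to a cube of side two and to its unit cells shows that two touching cells both exceed $z$ with probability $o(p(z))$. Bonferroni's inequalities then extend (16) to blocks. Two distinct fields both exceed $z$ in a given block with probability $o(|B|p(z))$.

In the second Gaussian model, the blocks are independent of each other and of the coordinates approximating $V_T$. After division by $\log T$, they asymptotically fill the regions of Section 3.2. The Poisson limit theorem for independent rare events proves item 1. ∎

## Appendix D. Proof of Theorem 3.1

Row $i$ contributes $\mathcal L(\lambda^i_\theta-\lambda)$ to $\ell_T(\theta)-\ell_T(\theta^*)$. Put $A_j=a_{ij}(1+e^{\gamma_{ij}})/2$, and decompose

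$$\lambda^i_\theta-\lambda=h+g,\qquad g=\sum_{j:\,u_j\text{ sparse}}A_jX_j(u_j),\qquad h\in\mathcal H.$$

We work on the events of (12) and Lemma B.1.

**Step 1: localization.** If $|\alpha|\le\log T$, Taylor's formula and (12) give

$$\mathcal L(h)=S(h)-\tfrac12\langle h,h\rangle+O(\varepsilon_T).\tag{17}$$

By (7), $Y_j(u)\ge-CT^{-1/4}$ for all $u$. The terms of $h$ that are not nonnegative multiples of some $Y_j(u)$ have bounded scales. Hence $h/\lambda\ge-1/L$ at the points of $N^i$. Subadditivity of $\log(1+\cdot)$ now yields

$$\mathcal L(h+g)\le\mathcal L(h)+\sum_{j:\,u_j\text{ sparse}}G_j\Big(\frac{A_j}{1-1/L},u_j\Big).\tag{18}$$

When $|\alpha|=\log T$, this is at most $-c(\log T)^2$, by Lemmas A.4 and B.1. The map $s\mapsto\mathcal L(s(h+g))$ is concave on $[0,1]$ and vanishes at $0$. So the same bound holds whenever $|\alpha|\ge\log T$, and we may restrict attention to $|\alpha|\le\log T$.

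**Step 2: present interactions.** Let $j\notin Z$. If $u_j$ were sparse, or if $|u_j-u_j^*|>1$, we would have $|\alpha'_j|=A_j^*v(u_j^*)\ge c\sqrt T$. This is excluded, so

$$\alpha_j=A_jv(u_j)|u_j-u_j^*|,\qquad\alpha'_j=A_jv(u_j)-A_j^*v(u_j^*).$$

The parameters of this interaction are therefore within $C|\alpha|/\sqrt T$ of their true values. Define

$$m^\circ=m_i+\sum_{j\in Z,\ u_j\text{ dense}}\mu_jQ_{ij}(\theta)(1-e^{-b_{ij}T}).\tag{19}$$

The $j$-th summand has exact order $\alpha_j/(\beta\nu v)$, evaluated at $u_j$, and is thus $O(\alpha_jT^{-1/4})$.

Let $\vartheta^\circ$ be $\vartheta_i$ with $m^\circ$ in place of $m_i$, and let $w=\sqrt T(\vartheta^\circ-\vartheta_i^*)$. Comparing constant terms gives $|w|\le C|\alpha|$, and

$$h=(\lambda^i_{\vartheta^\circ}-\lambda)+\sum_{j\in Z,\ u_j\text{ dense}}\alpha_jY_j(u_j).$$

The first bracket equals $T^{-1/2}w^\top\partial_{\vartheta_i}\lambda$ plus a Taylor remainder. That remainder is $O(|w|^2T^{-1/2})$ times an average of regressors covered by (12), so it is negligible in (17).

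**Step 3: a lower bound.** Call a parameter *good* if $|\alpha|\le\log T$ and $u_j\in\mathcal U$ for all $j\in Z$. Put

$$w_T=\Gamma_{i,T}^{-1}V_T^i,\qquad q_T=\tfrac12w_T^\top\Gamma_{i,T}w_T,\qquad z_j=\alpha_j\sqrt{\Omega_{jj}}.$$

By (17) and Lemma A.3, uniformly over good parameters,

$$\begin{aligned}\mathcal L(h)={}&q_T-\tfrac12(w-w_T)^\top\Gamma_{i,T}(w-w_T)\\&+\sum_{j\in Z}\big(z_j\zeta_{ij}(u_j)-\tfrac12z_j^2\big)-\sum_{j<j'}z_jz_{j'}\rho_{jj'}+o(1).\end{aligned}\tag{20}$$

Here $\rho_{jj'}$ is the limiting correlation at $(u_j,u_{j'})$ from Lemma A.3. It is nonnegative, because $R$ has nonnegative entries.

Define $\mathcal S_i^T$ from $\Pi^T$ as $\mathcal S_i$ was defined from $\Pi$, and let $x_T$ be the sum of its heights. By Proposition C.1, these heights are tight, and w.h.p. they belong to distinct blocks.

Assign each selected point of $\Pi_{ij}^T$ to $j$, and assign the selected shared blocks to the remaining indices in $Z$. Let $u_j$ maximize $\zeta_{ij}$ on its block, and take $z_j=\zeta_{ij}(u_j)$ and $w=w_T$. By (19) the baseline is positive, so this is a good parameter. Since $\rho_{jj'}\le\varepsilon_T$ for distinct blocks,

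$$\sup\mathcal L\ge q_T+kc_T+x_T+o_{\mathbb P}(1).\tag{21}$$

**Step 4: the other parameters lose.** Suppose $k\ge1$. We show that w.h.p., for every parameter that is not good,

$$\mathcal L(h+g)\le(Dk-1+C_d\delta)\log\log T,\tag{22}$$

where $C_d$ depends only on $d$. If $\mathcal L(h)\ge0$, then (12), (17) and Lemma A.4 force $|\alpha|\le CK$. So only this range matters when bounding $\mathcal L(h)$.

In (M), we first remove a redundancy. Suppose $T\nu\beta^2\le1/L$. There is a smooth factor $\varsigma(u)$, of order one and with bounded derivatives, such that

$$Y_j(u)-\varsigma(u)Y_j(u_1,0)$$

has mean zero at every time. By Lemma A.1, this difference and its derivatives satisfy $\mathbb E\int(\cdot)^2\le C/L$. By Sobolev's inequality, its score is uniformly at most $\varepsilon_T$ w.h.p. In (17), such a $u_j$ may therefore be moved to the line $u_2=0$ at a cost $o(1)$, with $\alpha_j$ multiplied by $\varsigma(u_j)$.

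After this reduction, in both models, the dense values outside $\mathcal U$ occupy $O(r(\log T)^{D-1})$ unit cells. The bulk occupies $O((\log T)^D)$ cells.

Fix which $j\in Z$ are sparse, which are in the bulk, and which are dense outside it. Let $n_1,n_2,n_3$ be their numbers. As a function of $w$ and the $(\alpha_j,u_j)$, the main term of (17) has gradient $O(K^2)$. A net of mesh $K^{-3}$ has at most $K^{C_d}(\log T)^{Dn_2+(D-1)n_3}$ points. Each net point defines a positive intensity, so (14) and a union bound give, w.h.p.,

$$\mathcal L(h)\le\{Dn_2+(D-1)n_3+C_d\delta\}\log\log T.$$

We add the sparse terms using (18) and Lemma B.1. Since $n_1+n_3\ge1$, this proves (22).

We have $c_T\ge D\log\log T-C$. For small $\delta$, (21) and (22) thus show that w.h.p. the supremum is the supremum over good parameters, and that every maximizer is good. For $k=0$ this already follows from Step 1. The good parameters lie in a compact subset of $\Theta_T$, so the maximum is attained.

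**Step 5: identification of the maximizer.** At $\hat\theta$, put $s_j=\zeta_{ij}(\hat u_j)_+$. By (20),

$$\mathcal L\le q_T+\tfrac12\sum_js_j^2-\mathcal D+o(1),$$

where

$$\mathcal D=\tfrac12(w-w_T)^\top\Gamma_{i,T}(w-w_T)+\tfrac12\sum_j(z_j-s_j)^2+\sum_{j<j'}z_jz_{j'}\rho_{jj'}\ge0.$$

By Proposition C.1, each $s_j^2/2$ is at most $c_T+O_{\mathbb P}(1)$. Comparison with (21) gives $s_j^2/2=c_T+O_{\mathbb P}(1)$ and $\mathcal D=O_{\mathbb P}(1)$. Hence $z_j/\sqrt{2c_T}\to1$ and $\rho_{jj'}\to0$ in probability.

Two points of a shared block at distance at most $2$ have correlation at least $\operatorname{sech}1$. By Proposition C.1(3), the $\hat u_j$ therefore lie w.h.p. in distinct blocks. Replacing each block that is not shared by the highest point of its process produces $k$ distinct candidates. So

$$\tfrac12\sum_js_j^2\le kc_T+x_T+o_{\mathbb P}(1).$$

By (21), equality holds up to $o_{\mathbb P}(1)$, and $\mathcal D=o_{\mathbb P}(1)$. The limiting heights are almost surely distinct, so w.h.p. the blocks used are exactly those of $\mathcal S_i^T$. Moreover,

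$$\sqrt T(\hat\vartheta^\circ-\vartheta_i^*)=\Gamma_i^{-1}V_T^i+o_{\mathbb P}(1).\tag{23}$$

Proposition C.1 now gives item 1 and the convergence of the locations, jointly over the rows. Steps 1 and 2, with the absent amplitudes set to zero, show that the reduced model has maximum $q_T+o_{\mathbb P}(1)$ in row $i$. This gives item 4.

For $j\in Z$, the coefficient $\alpha_j$ has order $\sqrt{\log\log T}$. By (7), the $j$-th summand of (19) is thus $T^{-e(\hat y_{ij})+o_{\mathbb P}(1)}$, which completes item 2. These summands are positive, and $\mathbb P(e_i=1/2)=0$. So (19) and (23) give the limits in item 3.

It remains to prove (2). In (M), $\mathcal R$ has area $3\sigma-\sigma^2/2$. The part where $e(y)>1/2$ is $\{y_1+|y_2|>0\}$, of area $2\sigma$. The ratio is $4/(6-\sigma)$.

In (U), $e(y)>1/2$ means $y>0$. Reveal the candidates in decreasing order of height. Suppose $n$ of the processes $\Pi_{ij}$ have not yet shown their highest point. Then the next candidate has a positive location with probability

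$$\frac n{\frac12+\frac32n}=\frac{2n}{3n+1}.$$

Multiplying over $n=k,\dots,1$ gives (2).

**Step 6: the stationary process.** Given the past before time $0$, the intensity of $N^i$ is (1) plus a deterministic, exponentially decaying function $\phi_i\ge0$. The relative entropy with respect to the empty-past law is at most $\sum_i\int_0^\infty\phi_i^2/m_i^*$, uniformly in the horizon. The stationary law on $(0,\infty)$ is therefore absolutely continuous with respect to the empty-past law. All statements that hold w.h.p. carry over.

The only convergence in law we used is Proposition C.1(1). The density can be approximated in $L^1$ by simple functions of the path up to a fixed time $t_0$. It thus suffices to prove that convergence conditionally on an event of positive probability determined by time $t_0$.

The coupling argument applies unchanged to the increments of $\mathbf S$ after $t_0$. The interval $[0,t_0]$ contributes at most $\varepsilon_T$, because $\|Y(t)\|_2\le CT^{-1/4}$ by Lemma A.1. ∎

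## Appendix E. Proof of Theorem 4.1

For a present interaction, consistency and the law of large numbers show that $\hat\pi_{ij}$ is bounded away from zero w.h.p. For an absent one, (13) gives

$$\hat\pi_{ij}=\mu_jQ_{ij}(\hat\theta)(1-e^{-\hat b_{ij}T})+\frac{\alpha_j}T\int Y_j(\hat u_j),$$

where the last term is $o_{\mathbb P}(T^{-1/2})$. The limiting locations satisfy $e(y)>1/4$ almost surely, so $\hat\pi_{ij}=o_{\mathbb P}(T^{-1/4})$. The deleted set is therefore correct w.h.p.

Comparing with (19) gives $\tilde m_i=\hat m^\circ+o_{\mathbb P}(T^{-1/2})$. Asymptotic normality now follows from (23).

Finally, at $\vartheta^*$, the $i$-th block of $-T^{-1}\partial^2\ell_T^\circ$ is

$$T^{-1}[\partial_{\vartheta_i}\lambda,\partial_{\vartheta_i}\lambda^\top]-T^{-1}S(\partial^2_{\vartheta_i}\lambda),$$

which tends to $\Gamma_i$ by (12). On a small fixed neighbourhood of $\vartheta^*$, the intensities are bounded below. Their derivatives up to order three are at most $C(1+\sum_j\int_{s<t}e^{-c(t-s)}dN^j)$, which has bounded moments. The third derivatives of $\ell_T^\circ$ are thus uniformly $O_{\mathbb P}(T)$ there. Hence $\tilde I\to\Gamma$ in probability, and Proposition 2.2 allows us to invert. ∎
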